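\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bA}{\bm A}
\newcommand{\ba}{\bm a}
\newcommand{\bx}{\bm x}
\allowdisplaybreaks

\title{\bf\Large Efficient inference for network quantile causal effects without partial interference: a sharp odds-ratio threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cheng and Li (2026) obtained efficient inference for network quantile causal effects when clusters are independent and do not interfere with one another. We remove both restrictions. The clusters are the vertices of a single network of maximum degree $\Delta$, outcomes respond to treatments in adjacent clusters, and treatments follow a pairwise Markov random field with unknown, covariate-dependent parameters. Under the nuisance rate conditions of Cheng and Li, we construct a cross-fitted estimator that is $\sqrt n$-consistent and asymptotically normal, has a consistent standard error, and attains the efficiency bound as two tuning parameters grow. For $\Delta\ge3$, the conditional treatment odds ratios between adjacent clusters must be bounded by a constant below $\{\Delta/(\Delta-2)\}^2$. This threshold is exact for the cluster-level incremental propensity score policy. At the threshold no estimator is uniformly $\sqrt n$-consistent, and above it none is uniformly consistent.
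\end{abstract}

\section{Introduction}

\subsection{Background and motivating question}

Quantile effects describe how a treatment moves different parts of an outcome distribution. \citet{CL} defined direct, spillover and overall effects of this kind for clustered data, building on the efficiency theory for means of \citet{PK} and \citet{LZH}. Their main result, Theorem 2, shows that a cross-fitted estimator is $\sqrt n$-consistent, asymptotically normal and efficient, with a consistent standard error, when the nuisance functions are learned at suitable nonparametric rates. It requires independent clusters and partial interference. They leave general networks as an open problem.

The restriction matters in their application, where triples of friends are cut out of a larger friendship network. It matters most for the policy they introduce, the cluster-level incremental propensity score policy (CPS), which reweights each treatment pattern by a factor $\delta$ per treated individual. When treatments are dependent across clusters, a change in one person's odds is passed along the network. The counterfactual treatment distribution of a cluster then depends on the treatment mechanism everywhere, and the likelihood ratio of the policy typically has variance exponential in $n$. We ask when the conclusions of their theorem survive if only one such network is observed.

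Quantile effects on general networks have recently been studied under Bernoulli randomization \citep{Jin} and from a design-based viewpoint \citep{Wang}. For mean effects in observational networks, \citet{Ogburn} and \citet{Emm} work with dependence of finite range, and \citet{Leung} treat fixed exposure contrasts under decaying dependence. The closest models to ours are the Markov random fields of \citet{TFS} and \citet{LZT}. To our knowledge, this literature does not cover a policy that tilts an unknown, dependent treatment law on the whole network, and it does not locate the strength of dependence at which inference becomes impossible.

\subsection{Our contributions}

Let $\Delta$ bound the degrees of the network, and let $\Gamma$ bound the conditional odds ratios between the treatments of adjacent clusters. Our results turn on the condition
\begin{equation}\label{eq:thr}
(\Delta-1)\,\tau<1,\qquad \tau=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}.
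\end{equation}
It always holds for $\Delta\le2$. For $\Delta\ge3$ it reads $\Gamma<\{\Delta/(\Delta-2)\}^2$, which is $\Gamma<9$ for $\Delta=3$ and $\Gamma<4$ for $\Delta=4$. It places no limit on dependence inside a cluster.

First, under \eqref{eq:thr} we extend Theorem 2 of \citet{CL} to every network of bounded degree, for their four policies and with their rate conditions (Theorem \ref{thm:main}). The network may be an expander, which cannot be cut into small pieces by removing few edges. No entropy or stability condition is imposed on the learners. A network without edges gives back their result (Corollary \ref{cor}).

Second, we prove that \eqref{eq:thr} cannot be weakened (Theorem \ref{thm:sharp}). For the CPS with any $\delta\ne1$, the $\sqrt n$ rate is already lost when $(\Delta-1)\tau=1$. When $(\Delta-1)\tau>1$, consistency is lost, even if the outcome laws are known and the treatment parameters are known to within $O(1/n)$.

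Several tools are borrowed. Fitting the outcome regression at a pilot quantile is due to \citet{KMU}, and leaving a buffer around each fold follows \citet{Emm}. Conditionally centered scores go back to \citet{Besag}, and our normal approximation follows the idea of \citet{CJ}. Condition \eqref{eq:thr} is the classical uniqueness condition for the Ising model on a tree. Our dependence bounds adapt the self-avoiding-walk recursion of \citet{Weitz}, in the form used for influences and couplings by \citet{CLV} and \citet{CF}. Analogous bounds under Dobrushin's stronger condition are due to \citet{Follmer} and \citet{Kunsch}. The main new construction is a sequence of local scores that can be cross-fitted on one network and that converges to the efficient influence function.

\section{Problem setup}

\subsection{Data structure and notation}

The clusters $1,\dots,n$ are the vertices of a known graph $G$ with degrees at most $\Delta$. Let $d(i,k)$ be the graph distance and $N_i=\{k:d(i,k)\le1\}$. Cluster $i$ has $M_i\le C_0$ members, covariates $\bm X_i$, treatments $\bA_i\in\{0,1\}^{M_i}$ and outcomes $\bm Y_i=(Y_{ij})_{j\le M_i}$. A graph without edges corresponds to partial interference, and $M_i\equiv1$ gives a network of individuals. We write $\bA$ for all treatments, $\bA_U$ for those in a set $U$ of clusters, and $\bA_{-U}$ for the rest.

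Except in Corollary \ref{cor}, we condition on the graph, the cluster sizes and the covariates, and omit them from the notation. No distribution is assumed for them, and every nuisance parameter may depend on them. All objects may change with $n$, apart from $\Delta$, $\Gamma$, $C_0$, the quantile level and the policy parameter. The law $\pi$ of $\bA$ is called the network propensity score.

\subsection{Network quantile causal effects}

Let $Y_{ij}(\bx)$ be the potential outcome when the treatments in $N_i$ are set to $\bx$. A policy $H$ is a distribution for the treatments of the whole network. Fix $t\in\{\star,0,1\}$. Let $w_{ij}(\bx)$ be the probability that a draw from $H$ equals $\bx$ on $N_i$, where for $t\in\{0,1\}$ the treatment of individual $(i,j)$ is first overwritten by $t$. For $q\in(0,1)$, define
\[
F(\theta)=\frac1n\sum_{i=1}^n\frac1{M_i}\sum_{j,\bx}w_{ij}(\bx)\,\Prob\{Y_{ij}(\bx)\le\theta\},\qquad
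Q=Q_H^{(t)}(q)=\inf\{\theta:F(\theta)\ge q\}.
\]
The direct, spillover, overall and total quantile effects are differences between two such quantiles.

\subsection{Example treatment allocation policies}\label{sec:pol}

We use the four policies of \citet{CL}, applied to the whole network.
\begin{enumerate}
\item The \emph{deterministic allocation policy} (DAP) treats everyone or no one.
\item The \emph{uniform allocation policy} (UAP) treats individuals independently with a fixed probability.
\item The \emph{individual-level incremental policy} (IPS) treats individuals independently with probabilities $\delta\pi_{ij}/(1-\pi_{ij}+\delta\pi_{ij})$, where $\pi_{ij}=\Prob(A_{ij}=1)$ and $\delta>0$ \citep{Kennedy,LZH}.
\item The \emph{CPS} is $H(\ba)\propto\delta^{\sum_{i,j}a_{ij}}\pi(\ba)$.
\end{enumerate}
For independent clusters these agree with the original definitions.

\section{Identification and the treatment model}

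\subsection{Assumptions and identification}

\begin{assumption}[Neighborhood interference]\label{a:int}
$Y_{ij}=Y_{ij}(\bA_{N_i})$. Given $\bA$, the vectors $\bm Y_1,\dots,\bm Y_n$ are independent, and the law of $\bm Y_i$ depends only on $\bA_{N_i}$.
\end{assumption}

\begin{assumption}[Ignorability and overlap]\label{a:ign}
Each $Y_{ij}(\bx)$ is independent of $\bA$ given the covariates, and $\pi(\ba)>0$ for all $\ba$.
\end{assumption}

Put $m_{ij}(\theta,\bx)=\Prob(Y_{ij}\le\theta\mid\bA_{N_i}=\bx)$, and let $m(\theta)$ be the array of these numbers. The two assumptions give $\Prob\{Y_{ij}(\bx)\le\theta\}=m_{ij}(\theta,\bx)$, so $F$ and $Q$ are identified.

\begin{assumption}[Smoothness near the quantile]\label{a:sm}
On $[Q-C_0^{-1},Q+C_0^{-1}]$, the first two derivatives of each $m_{ij}(\cdot,\bx)$ are bounded by $C_0$. Also $f:=F'(Q)\ge C_0^{-1}$.
\end{assumption}

\subsection{Modeling the network propensity score}

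Let $\mathcal C$ be the set of pairs $c=(V_c,\ba^c)$, where $V_c$ is a vertex or an edge of $G$ and $\ba^c$ assigns a nonzero treatment vector to each cluster in $V_c$. Put $T_c(\ba)=\I(\ba_{V_c}=\ba^c)$ and $T=(T_c(\bA))_{c\in\mathcal C}$. We call $o(c)=\min V_c$ the owner of $c$. Each cluster owns a bounded number of coordinates.

\begin{assumption}[Pairwise treatment dependence]\label{a:mrf}
$\pi(\ba)=\pi_\lambda(\ba)\propto\exp\{\sum_c\lambda_cT_c(\ba)\}$ for some $\lambda\in\Lambda$. Here $\Lambda$ is the set of $\lambda$ with $\max_c|\lambda_c|\le C_0$ such that
\[
\frac{\pi_\lambda(a,b,\bm z)\,\pi_\lambda(a',b',\bm z)}{\pi_\lambda(a,b',\bm z)\,\pi_\lambda(a',b,\bm z)}\le\Gamma
\]
for every edge $\{i,k\}$, all values $a,a'$ of $\bA_i$, all values $b,b'$ of $\bA_k$, and all values $\bm z$ of the other treatments.
\end{assumption}

The logarithm of this ratio is linear in the coordinates with $V_c=\{i,k\}$. Thus $\Lambda$ is a product of convex sets, one for each vertex and edge. Without edges, Assumption \ref{a:mrf} says only that clusters are treated independently, with cluster propensity scores bounded away from zero.

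For an array $m=(m_{ij}(\bx))$, define
\[
\Psi(\lambda,m)=\sum_{i}\frac1{M_i}\sum_{j,\bx}w_{ij}(\bx;\lambda)\,m_{ij}(\bx),\qquad g(\lambda,m)=\nabla_\lambda\Psi(\lambda,m).
\]
Then $nF(\theta)=\Psi(\lambda,m(\theta))$. We write $g$ for $g(\lambda,m(Q))$, which is zero for the DAP and UAP.

\section{Efficient estimation}

\subsection{Efficient influence function}

Let $T^\circ=T-\E T$ and $\Sigma=\Var(T)$, and let $\pi_{N_i}$ be the law of $\bA_{N_i}$.

\begin{proposition}\label{prop:eif}
Under Assumptions \ref{a:int}--\ref{a:mrf}, consider the model in which $\lambda$ and the laws of $\bm Y_i$ given $\bA_{N_i}$ vary freely. The efficient influence function (EIF) of $Q$, for one observation of the network, is $-S_*/(nf)$, where
\[
S_*=\sum_{i,j}\frac{w_{ij}(\bA_{N_i})}{M_i\,\pi_{N_i}(\bA_{N_i})}\big\{\I(Y_{ij}\le Q)-m_{ij}(Q,\bA_{N_i})\big\}+g^\top\Sigma^{-1}T^\circ .
\]
The largest Cram\'er--Rao bound over regular submodels is $\sigma_*^2/n$, where $\sigma_*^2=\Var(S_*)/(nf^2)$.
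\end{proposition}

We call $\sigma_*^2$ the efficiency bound. Like the nonparametric bound for independent clusters, it uses no knowledge of how the nuisance parameters depend on covariates or on position in the network. Such knowledge could lower it.

\subsection{Obstacles to using the EIF directly}

Cross-fitting normally works because the score remains centered given the training data. This fails for $S_*$. The treatments of a held-out cluster are correlated with those of training clusters at every distance. On an expander, no buffer of growing width can separate two fixed fractions of the clusters. An overfitted learner can therefore leave a bias of first order in its error.

We replace $S_*$ by a sum of local terms. Each term has the required mean and the required derivative in $\lambda$ \emph{conditionally on all treatments outside a ball}. This removes the first-order bias for any radius. We then reduce the variance by an iteration that preserves both conditional identities.

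\subsection{Proposed estimator}\label{sec:est}

Fix integers $R\ge1$ and $K\ge0$. Let $B_i=\{k:d(i,k)\le R\}$, and let $\E_i$ denote expectation given $\bA_{-B_i}$. Put
\begin{gather*}
p_i(\bx)=\pi_\lambda(\bA_{N_i}=\bx\mid\bA_{-B_i}),\qquad \mathcal C_i=\{c:V_c\subseteq B_i\},\\
T_i^\circ=(T_c-\E_iT_c)_{c\in\mathcal C_i},\qquad \Sigma_i=\E_i(T_i^\circ T_i^{\circ\top}).
\end{gather*}
For $c\in\mathcal C_i$, with $U=N_{o(c)}\cap B_i$, define
\begin{equation}\label{eq:Z0}
Z^{(0)}_{i,c}=\frac{\prod_{k\in V_c}\{\I(\bA_k=\ba^c_k)-\I(\bA_k=\bm0)\}\prod_{k\in U\setminus V_c}\I(\bA_k=\bm0)}{\pi_\lambda(\bA_U\mid\bA_{-U})}.
\end{equation}
Update this vector by the Richardson iteration
\begin{equation}\label{eq:iter}
Z_i^{(s)}=Z_i^{(s-1)}+s^{-1}\big(T_i^\circ-\Sigma_iZ_i^{(s-1)}\big),\qquad s=1,\dots,K.
\end{equation}
The local score of cluster $i$ is
\[
\zeta_i(\theta;\lambda,m)=\sum_j\frac{w_{ij}(\bA_{N_i})}{M_i\,p_i(\bA_{N_i})}\big\{\I(Y_{ij}\le\theta)-m_{ij}(\bA_{N_i})\big\}+\sum_{c:\,o(c)=i}g_c(\lambda,m)\,Z^{(K)}_{i,c},
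\]
where $w_{ij}$, $p_i$ and $Z_i^{(K)}$ are computed at $\lambda$. The estimator is obtained in three steps.

\begin{enumerate}
\item Partition the clusters into a fixed number of folds $\mathcal I_1,\dots,\mathcal I_L$, without using treatments or outcomes.
\item For each $l$, compute an estimate $\widehat\lambda^l\in\Lambda$, a pilot quantile $\widehat\theta_l$, and an estimate $\widehat m^l$ of $m(\widehat\theta_l)$ with entries in $[0,1]$. These fits may use the graph, all covariates, and the pairs $(\bA_{N_k},\bm Y_k)$ with $d(k,\mathcal I_l)>R+1$.
\item For $i\in\mathcal I_l$, set $\widehat\zeta_i(\theta)=\zeta_i(\theta;\widehat\lambda^l,\widehat m^l)$, $\widetilde m_{ij}=\widehat m^l_{ij}$, and $\widetilde\lambda_c=\widehat\lambda^l_c$ when $o(c)=i$. Return
\[
\widehat Q=\inf\{\theta:\widehat F(\theta)\ge q\},\qquad \widehat F(\theta)=\frac1n\Big\{\Psi(\widetilde\lambda,\widetilde m)+\sum_i\widehat\zeta_i(\theta)\Big\}.
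\]
\end{enumerate}
The function $\widehat F$ is nondecreasing and right-continuous, and $\widetilde\lambda\in\Lambda$. With $h=n^{-1/4}$, the variance estimator is
\[
\widehat\sigma^2=\frac1{n\widehat f^{\,2}}\Big\{\sum_{i,k:\,d(i,k)\le2R+1}\widehat\zeta_i(\widehat Q)\widehat\zeta_k(\widehat Q)\Big\}_+,\qquad
\widehat f=\frac{\widehat F(\widehat Q+h)-\widehat F(\widehat Q-h)}{2h}.
\]

Suppose that folds are assigned independently and uniformly, with $L$ at least twice the size of the largest ball of radius $R+1$. Then each cluster is available for a given fit with probability at least $1/2$. Both fits can be run as regressions with independent responses. Outcomes are independent given $\bA$, and the treatments of pairwise nonadjacent clusters are independent multinomial logit responses given the other treatments \citep{Besag}.

\subsection{Large-sample properties}

Let $\mathcal J_l$ be the union of the connected components that meet $\mathcal I_l$. It is the whole network if $G$ is connected, and it is $\mathcal I_l$ if there are no edges.

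\begin{assumption}[Convergence rates]\label{a:rate}
There are sequences $r_\theta,r_\pi,r_m\to0$ such that, for each $l$, $\widehat\theta_l-Q=O_\Prob(r_\theta)$ and
\[
\frac1n\sum_{o(c)\in\mathcal J_l}(\widehat\lambda^l_c-\lambda_c)^2=O_\Prob(r_\pi^2),\qquad
\frac1n\sum_{i\in\mathcal J_l}\sum_{j,\bx}\{\widehat m^l_{ij}(\bx)-m_{ij}(\widehat\theta_l,\bx)\}^2=O_\Prob(r_m^2).
\]
\end{assumption}

As in \citet{CL}, the policy rate is $r_H=0$ for the DAP and UAP, and $r_H=r_\pi$ for the IPS and CPS. Write
\[
\zeta_i=\zeta_i(Q;\lambda,m(Q)),\qquad S=\sum_i\zeta_i,\qquad \sigma^2=\Var(S)/(nf^2).
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:int}--\ref{a:rate} and \eqref{eq:thr} hold. For each policy in Section \ref{sec:pol} and each $t\in\{\star,0,1\}$, the following statements are true.
\begin{enumerate}
\item[a.] (Asymptotic normality) If $r_H=o(n^{-1/4})$ and $(r_m+r_\theta)r_\pi=o(n^{-1/2})$, then
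\[
\sqrt n(\widehat Q-Q)=-S/(f\sqrt n)+o_\Prob(1)=O_\Prob(1).
\]
If also $\liminf\sigma_*>0$, then $\sqrt n(\widehat Q-Q)/\sigma\overset d\to N(0,1)$.
\item[b.] (Standard errors) $\widehat\sigma^2-\sigma^2=o_\Prob(1)$, with no further rate condition.
\item[c.] (Efficiency) We have $\sigma^2\ge\sigma_*^2$, with equality if $G$ has no edges. For every $\epsilon>0$ there are $R$ and $K$, depending only on $\epsilon$ and the fixed constants, such that $\sigma^2\le\sigma_*^2+\epsilon$ for all $n$. If the hypotheses of part a hold for every fixed $R$, then there are sequences $R_n,K_n$ for which
\[
\sqrt n(\widehat Q-Q)/\sigma_*\overset d\to N(0,1),\qquad \widehat\sigma^2-\sigma_*^2=o_\Prob(1).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A pilot need not be supplied separately. Suppose that $G$ is connected and that the outcome learner gives fits $\widehat m^l(\theta)$ with error $O_\Prob(r_m)$ uniformly in $\theta$. By Lemma \ref{lem:pol}, $n^{-1}\Psi(\widehat\lambda^l,\widehat m^l(\theta))$ is uniformly within $O_\Prob(r_\pi+r_m)$ of $F(\theta)$. Its first crossing of $q$ is a pilot with $r_\theta=r_\pi+r_m$. Part a then requires only $r_\pi^2+r_\pi r_m=o(n^{-1/2})$.
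\end{remark}

The next result shows that the super-population theorem for independent clusters is included. Let $\widehat\mu_i$ be the $i$-th summand of $\Psi(\widetilde\lambda,\widetilde m)$.

\begin{corollary}\label{cor}
Consider one of the four policies under the conditions of Theorem 2(a) of \citet{CL}, with $r_H$ as above and their overlap and boundedness conditions holding uniformly. Let $Q^\dagger$ be their super-population quantile, with density $f^\dagger>0$. Take $G$ without edges and use their nuisance fits. Then $\sqrt n(\widehat Q-Q^\dagger)$ is asymptotically normal with mean zero and variance equal to their efficiency bound. This variance is consistently estimated by $(n\widehat f^{\,2})^{-1}\sum_i\{\widehat\zeta_i(\widehat Q)+\widehat\mu_i-q\}^2$.
\end{corollary}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{thm:sharp}
Let $\Delta\ge3$ and $\Gamma\ge\{\Delta/(\Delta-2)\}^2$. Fix the CPS with $\delta\ne1$, any $t$ and $q$, and a sufficiently large $C_0$. Along even $n$, there are $\Delta$-regular graphs and pairs of laws $\Prob_n^\pm$, with quantiles $Q_n^\pm$, that have the following properties. Both laws satisfy Assumptions \ref{a:int}--\ref{a:mrf}, they share their conditional outcome distributions, and the total variation distance between their observed-data laws tends to zero.
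\begin{enumerate}
\item[a.] The pairs can be chosen so that $\sqrt n|Q_n^+-Q_n^-|\to\infty$, although one nonrandom set of nuisance estimates satisfies Assumption \ref{a:rate} and the rate conditions of Theorem \ref{thm:main}a under both laws. No estimator is $\sqrt n$-consistent under both sequences.
\item[b.] If $\Gamma>\{\Delta/(\Delta-2)\}^2$, the pairs can instead be chosen so that $\max_c|\lambda_c^+-\lambda_c^-|=O(1/n)$ and $\liminf|Q_n^+-Q_n^-|>0$. No estimator is consistent under both sequences.
\end{enumerate}
\end{theorem}

In these examples the number of treated individuals has variance $O(n)$, as it would under independence. The difficulty lies in the counterfactual law. The policy moves the network to a phase transition, where an undetectable change in the treatment odds has a much larger effect on the fraction treated.

\subsection{Estimation of network quantile causal effects}

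Each causal effect is estimated by the difference of two estimators from Section \ref{sec:est}. The proofs apply to such a difference once $\zeta_i/f$ is replaced by the difference of the two normalized scores, and likewise for the estimated scores. Normality requires the variance of the contrast to stay away from zero. In the examples of Theorem \ref{thm:sharp}, the quantiles under the factual policy $\delta=1$ differ by $o(n^{-1/2})$ between the two laws. Both impossibility statements therefore extend to overall and spillover effects relative to that policy.

\section{Discussion}

For pairwise treatment dependence on networks of bounded degree, condition \eqref{eq:thr} determines when the nuisance rates used for independent clusters guarantee $\sqrt n$ inference for the CPS. The threshold is a worst-case statement. A particular network may permit inference at larger odds ratios, and we do not claim that \eqref{eq:thr} is necessary for the other three policies.

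Our results have several limits. On a network with edges, the target is conditional on the covariates, and averaging over them would require a sampling model. We treat finitely many quantiles and policies, not confidence bands. The sequences $R_n,K_n$ in Theorem \ref{thm:main}c come from a diagonal argument, although every fixed choice gives valid inference. Finally, the policy probabilities and their gradients are taken to be computed exactly. Their numerical approximation and the finite-sample behavior of the estimator remain to be studied.

\appendix

\section{Dependence bounds and local scores}

Condition \eqref{eq:thr} is in force in Appendices A and B. Let $D^0_{ik}$ be the sum of $\tau^{\ell}$ over all self-avoiding walks from $i$ to $k$, where $\ell$ is the length of the walk, so that $D^0_{ii}=1$. Choose $\gamma>0$ with $(\Delta-1)\tau e^\gamma<1$. The matrix $D^0$ is symmetric, and
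\[
\sum_ke^{\gamma d(i,k)}D^0_{ik}\le1+\sum_{\ell\ge1}\Delta(\Delta-1)^{\ell-1}(\tau e^\gamma)^\ell<\infty .
\]
Call a nonnegative matrix $D$ a \emph{kernel} if $\max_i\sum_ke^{\gamma d(i,k)}(D_{ik}+D_{ki})$ is bounded by a constant free of $n$, $G$ and $\lambda$. Examples are $D^0$ and $\I\{d(i,k)\le r\}$ for fixed $r$. Sums, products and transposes of kernels are kernels. By Schur's test, a kernel has bounded operator norm. The kernel $D$ and the constant $C$ may change from line to line. An index $c\in\mathcal C$ on a kernel stands for $o(c)$.

\subsection{Decay of influence}

For a function $\varphi$ of the treatments, let $(\omega\varphi)_k$ be its largest change when only $\bA_k$ is altered. Call $\varphi$ \emph{pairwise} if it is a sum of functions of single vertices and edges. A \emph{field} on a set $U$ of clusters is a law of the form in Assumption \ref{a:mrf} on the induced subgraph, with odds ratios at most $\Gamma$ but no bound on $\max_c|\lambda_c|$. The CPS is a field. Conditioning a field on some clusters gives a field on the others.

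\begin{lemma}\label{lem:dec}
There is a kernel $D$ such that, for every field, every set $V$ and all functions $\varphi,\psi$:
\begin{enumerate}
\item[a.] $\{\omega\,\E(\varphi\mid\bA_V)\}_i\le(D\omega\varphi)_i$;
\item[b.] $|\Cov(\varphi,\psi\mid\bA_V)|\le\sum_k(D\omega\varphi)_k(D\omega\psi)_k$;
\item[c.] $\{\omega\Cov(\varphi,\psi\mid\bA_V)\}_i\le\sum_kD_{ik}(D\omega\varphi)_k(D\omega\psi)_k$ if $\varphi$ and $\psi$ are pairwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that the likelihood ratio of two laws varies by a factor of at most $\Gamma$. Then their total variation distance is at most $\tau$. Indeed, let an event have probabilities $x>y$ under them, and put $x_1=\sqrt{x(1-y)}$ and $y_1=\sqrt{y(1-x)}$. Then $x_1/y_1\le\sqrt\Gamma$, and $x_1+y_1\le1$ by Cauchy--Schwarz. Hence $x-y=x_1^2-y_1^2\le(x_1-y_1)/(x_1+y_1)\le\tau$.

(a) Fix a vector $u\ge0$. Let $\alpha_i(U)$ be the supremum of $|\E(\varphi\mid\bA_i=a)-\E(\varphi\mid\bA_i=a')|$ over fields on $U$, values $a,a'$, and functions with $\omega\varphi\le u$. Replacing $\varphi(a,\cdot)$ by $\varphi(a',\cdot)$ changes an expectation by at most $u_i$.

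The two conditional laws are fields on $U\setminus\{i\}$ that differ only in the vertex terms of the neighbors of $i$. Change these terms one at a time. The change at a neighbor $k$ multiplies the density by a function of $\bA_k$ that varies by a factor of at most $\Gamma$. It moves the law of $\bA_k$ by at most $\tau$ in total variation, and it leaves the law given $\bA_k$ unchanged. Therefore
\[
\alpha_i(U)\le u_i+\tau\sum_{k\in U:\,d(i,k)=1}\alpha_k(U\setminus\{i\}).
\]
Each iteration removes the current vertex, so iterating produces a sum over self-avoiding walks. Thus $\alpha_i(U)\le(D^0u)_i$. Conditioning first on $\bA_{V\setminus\{i\}}$ proves (a) with $D=D^0$.

(b) Reveal the clusters outside $V$ one at a time. By (a), the martingale increments of $\varphi$ and $\psi$ at cluster $k$ are bounded by $(D^0\omega\varphi)_k$ and $(D^0\omega\psi)_k$. Orthogonality of the increments proves (b).

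(c) Fix $u,v\ge0$. Define $\beta_i(U)$ like $\alpha_i(U)$, using conditional covariances of pairwise functions with $\omega\varphi\le u$ and $\omega\psi\le v$. The difference $\varphi(a,\cdot)-\varphi(a',\cdot)$ is bounded by $u_i$ and depends only on the neighbors of $i$. By (b), replacing $\varphi(a,\cdot)$ by $\varphi(a',\cdot)$ changes the covariance by at most $u_i(Dv)_i$. The same replacement in $\psi$ costs at most $v_i(Du)_i$. The resulting functions are still pairwise.

Now change the vertex terms one at a time as before, and use
\[
\Cov(\varphi,\psi)=\E\Cov(\varphi,\psi\mid\bA_k)+\Cov\{\E(\varphi\mid\bA_k),\E(\psi\mid\bA_k)\}.
\]
The change at $k$ alters the first term by at most $\tau\beta_k(U\setminus\{i\})$. By (a), the second term has absolute value at most $(D^0u)_k(D^0v)_k$ both before and after the change. Enlarging $D$ gives
\[
\beta_i(U)\le(Du)_i(Dv)_i+\tau\sum_{k\in U:\,d(i,k)=1}\beta_k(U\setminus\{i\}).
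\]
Iteration yields $\beta_i(U)\le\sum_kD^0_{ik}(Du)_k(Dv)_k$.
\end{proof}

\subsection{Smoothness of the policies}

\begin{lemma}\label{lem:pol}
Let $\|\cdot\|$ be the Euclidean norm. For each of the four policies, all $\lambda,\lambda'\in\Lambda$, and all arrays $m,m'$ with entries in $[0,1]$,
\begin{gather*}
\max_c|g_c(\lambda,m)|\le C,\qquad \|w(\lambda')-w(\lambda)\|\le C\|\lambda'-\lambda\|,\\
\|g(\lambda',m')-g(\lambda,m)\|\le C(\|\lambda'-\lambda\|+\|m'-m\|).
\end{gather*}
The same bounds hold with all norms restricted to a union of connected components.
\end{lemma}

\begin{proof}
Let $\varphi$ depend only on $\bA_{N_i}$, with $|\varphi|\le1$. Under any field, $\partial_c\E\varphi=\Cov(\varphi,T_c)$ and
\[
\partial_c\partial_{c'}\E\varphi=\Cov\big\{\varphi,\ \Cov(T_c,T_{c'}\mid\bA_{N_i})+\E(T_c^\circ\mid\bA_{N_i})\E(T^\circ_{c'}\mid\bA_{N_i})\big\}.
\]
The range of a function of $\bA_{N_i}$ is at most the sum of its oscillations. Lemma \ref{lem:dec} therefore gives
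\begin{equation}\label{eq:der}
|\partial_c\E\varphi|\le D_{ic},\qquad|\partial_c\partial_{c'}\E\varphi|\le\sum_kD_{ik}D_{kc}D_{kc'} .
\end{equation}

For the CPS, $w_{ij}(\bx;\lambda)$ is such an expectation, with the vertex parameters shifted by constants. For the IPS, it is a function with bounded first and second derivatives of boundedly many such expectations. For the DAP and UAP it is constant. In every case $w_{ij}(\bx;\lambda)$ obeys \eqref{eq:der}.

Summing over $i$ bounds $g_c$, and it shows that the Hessian of $\Psi(\cdot,m)$ is dominated entrywise by a kernel. So are the Jacobian of $w$ and the linear map $m\mapsto g(\lambda,m)$. Schur's test and convexity of $\Lambda$ give the Lipschitz bounds. The last claim holds because $\pi_\lambda$ and the policies factorize over components.
\end{proof}

\subsection{Conditional identities for the local scores}

For fixed $R$ and $K$, the quantities $p_i$, $1/p_i$ and $Z_i^{(K)}$ depend only on treatments within distance $R+1$ of $i$. They are smooth functions of the boundedly many $\lambda_c$ with $V_c\cap B_i\ne\emptyset$. Let $\|\cdot\|_i$ be the Euclidean norm on these coordinates. There are finitely many local configurations and the coordinates are bounded. Hence all three quantities are uniformly bounded and Lipschitz in $\|\cdot\|_i$.

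\begin{lemma}\label{lem:loc}
For $s\ge0$ and $c,c'\in\mathcal C_i$,
\begin{equation}\label{eq:dual}
\E_iZ^{(s)}_{i,c}=0,\qquad \E_i(Z^{(s)}_{i,c}T_{c'})=\I(c=c').
\end{equation}
If $o(c)=i$, then \eqref{eq:dual} holds for all $c'\in\mathcal C$, and the score computed at any $\lambda'\in\Lambda$ satisfies
\begin{equation}\label{eq:bias}
\E_iZ^{(K)}_{i,c}(\lambda')=\lambda_c-\lambda'_c+O(\|\lambda'-\lambda\|_i^2).
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi(\bA_U)$ be the numerator in \eqref{eq:Z0}. For any $\varphi$,
\[
\E(Z^{(0)}_{i,c}\varphi\mid\bA_{-U})=\sum_{\bx}\chi(\bx)\varphi(\bx,\bA_{-U}).
\]
This is zero if $\varphi$ is free of some cluster in $V_c$. That covers $\varphi=1$, and $\varphi=T_{c'}$ with $V_c\not\subseteq V_{c'}$. If $V_c\subseteq V_{c'}\subseteq B_i$, then $V_{c'}\subseteq U$. When the first inclusion is strict, $\chi$ forces the extra cluster to $\bm0$, so the sum is zero. When $V_c=V_{c'}$, the sum is $\I(c=c')$. This proves \eqref{eq:dual} for $s=0$. By induction, the increment in \eqref{eq:iter} has conditional mean zero, and its conditional covariance with $T_i^\circ$ is $s^{-1}(\Sigma_i-\Sigma_i)=0$. So \eqref{eq:dual} holds for all $s$.

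Let $o(c)=i$ and $c'\notin\mathcal C_i$. Given $\bA_{-B_i}$, the statistic $T_{c'}$ is either constant or a vertex statistic of a cluster in $B_i$ that has a neighbor outside $B_i$. That cluster is not $i$, so $\E_i(Z^{(s)}_{i,c}T_{c'})=0$.

Finally, hold $\lambda'$ fixed and regard the left side of \eqref{eq:bias} as a function of the true parameter $\lambda$. Its gradient is the conditional covariance with $T$. By \eqref{eq:dual}, at $\lambda=\lambda'$ the function vanishes and its gradient is the $c$-th unit vector. It depends only on the coordinates in $\|\cdot\|_i$ and has bounded second derivatives. Taylor's theorem gives \eqref{eq:bias}.
\end{proof}

Write $Z^{(s)}$ for the vectors obtained when $B_i$ is replaced by the whole network. The same proof gives $\Cov(Z^{(s)},T)=I$. The entries of $T$ and $Z^{(0)}$ are bounded and depend only on treatments within distance 2 of their owners. Lemma \ref{lem:dec}b therefore shows that $\Sigma$ and $\Var(Z^{(0)})$ have bounded operator norm. Applying Cauchy--Schwarz to $\|v\|^2=\Cov(v^\top Z^{(0)},v^\top T)$ then gives
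\begin{equation}\label{eq:spec}
C^{-1}I\preceq\Sigma\preceq CI,\qquad\Var(Z^{(0)})\preceq CI .
\end{equation}

\section{Proofs of the estimation results}

By Assumption \ref{a:int}, we may represent $\bm Y_i$ as a function of $(\bA_{N_i},\varepsilon_i)$, where $\bA,\varepsilon_1,\dots,\varepsilon_n$ are independent. We condition on the folds and on any external randomization of the learners. Put
\[
\mathcal G_i=\sigma\{\bA_{-B_i},(\varepsilon_k)_{k\ne i}\}.
\]
For $i\in\mathcal I_l$, the fits of fold $l$ are $\mathcal G_i$-measurable. Lemma \ref{lem:loc} gives $\E(\zeta_i\mid\mathcal G_i)=0$. If $d(i,k)>2R+1$, then $\zeta_k$ is $\mathcal G_i$-measurable.

Suppose that the variables $\varphi_i$ are uniformly bounded and that $\varphi_i$ depends only on treatments and noises within a fixed distance of $i$. Then
\begin{equation}\label{eq:var}
\Var\Big(\sum_i\varphi_i\Big)=O(n).
\end{equation}
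Indeed, given $\bA$, each term is independent of all but boundedly many others. The conditional mean of the sum has bounded oscillations, so Lemma \ref{lem:dec}b applies to it.

\subsection{Proof of Proposition \ref{prop:eif}}

The functions $1$ and $T_c$, $c\in\mathcal C$, are linearly independent, so $\Sigma$ is invertible whether or not \eqref{eq:thr} holds. The likelihood is $\pi_\lambda(\bA)$ times the product of the conditional outcome laws. Its scores are $v^\top T^\circ+\sum_i\ell_i(\bm Y_i,\bA_{N_i})$, with $\E(\ell_i\mid\bA)=0$. Along such a score, the derivative of $nF(\theta)$ at the fixed point $\theta=Q$ is
\begin{equation}\label{eq:path}
g^\top v+\sum_i\frac1{M_i}\sum_{j,\bx}w_{ij}(\bx)\,\E\{\I(Y_{ij}\le Q)\ell_i\mid\bA_{N_i}=\bx\}.
\end{equation}
By conditional independence of the outcomes, this is the covariance of the score with $S_*$. Since $S_*$ is itself a score, it is the EIF of $nF(\theta)$ at that point. Differentiating $F(Q)=q$ gives the factor $-1/(nf)$, and Cauchy--Schwarz gives the bound. \qed

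\subsection{Expansion of the estimated distribution function}

\begin{lemma}\label{lem:exp}
Suppose that Assumptions \ref{a:int}--\ref{a:rate} hold. Let $\theta_n$ be nonrandom with $\theta_n-Q\to0$, and put $\bar r=r_m+r_\theta+|\theta_n-Q|$. Then
\[
\widehat F(\theta_n)=F(\theta_n)+S/n+O_\Prob(r_H^2+r_\pi\bar r)+o_\Prob(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
For $i\in\mathcal I_l$, hats denote quantities computed from the fits of fold $l$. Define
\begin{gather*}
e_i=\|\widehat\lambda^l-\lambda\|_i+\max_{j,\bx}|\widehat w_{ij}(\bx)-w_{ij}(\bx)|,\qquad \kappa_i=\max_{o(c)=i}|\widehat g_c-g_c|,\\
b_i=\max_{j,\bx}|\widehat m_{ij}(\bx)-m_{ij}(Q,\bx)|+|\theta_n-Q| .
\end{gather*}
Assumptions \ref{a:sm} and \ref{a:rate}, with Lemma \ref{lem:pol} applied on $\mathcal J_l$, give
\begin{equation}\label{eq:err}
\sum_ie_i^2=O_\Prob(nr_\pi^2),\qquad\sum_ib_i^2=O_\Prob(n\bar r^2),\qquad\sum_i\kappa_i^2=O_\Prob\{n(r_\pi+\bar r)^2\}.
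\end{equation}

\emph{Conditional means.} By \eqref{eq:bias},
\begin{align*}
\E\{\widehat\zeta_i(\theta_n)\mid\mathcal G_i\}={}&\frac1{M_i}\sum_{j,\bx}\frac{p_i(\bx)}{\widehat p_i(\bx)}\,\widehat w_{ij}(\bx)\{m_{ij}(\theta_n,\bx)-\widetilde m_{ij}(\bx)\}\\
&+\sum_{o(c)=i}\widehat g_c\{\lambda_c-\widetilde\lambda_c+O(e_i^2)\}.
\end{align*}
Replacing $p_i\widehat w_{ij}/\widehat p_i$ by $w_{ij}$ costs $O(e_ib_i)$. Replacing the second line by $\sum_{o(c)=i}g_c(\lambda_c-\widetilde\lambda_c)$ costs $O(e_i\kappa_i+e_i^2)$, and it costs nothing for the DAP and UAP. Sum over $i$ and use \eqref{eq:err} and the linearity of $\Psi$ in $m$:
\begin{align*}
\Psi(\widetilde\lambda,\widetilde m)+\sum_i\E\{\widehat\zeta_i(\theta_n)\mid\mathcal G_i\}
={}&nF(\theta_n)+\big[\Psi(\widetilde\lambda,\widetilde m)-\Psi(\lambda,\widetilde m)-g^\top(\widetilde\lambda-\lambda)\big]\\
&+O_\Prob\{n(r_H^2+r_\pi\bar r)\}.
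\end{align*}
The bracket vanishes for the DAP and UAP. Otherwise, the mean value theorem and Lemma \ref{lem:pol} bound it by $C\|\widetilde\lambda-\lambda\|\{\|\widetilde\lambda-\lambda\|+\|\widetilde m-m(Q)\|\}$. This has the order of the last term.

\emph{Fluctuations.} Put $\xi_i=\widehat\zeta_i(\theta_n)-\zeta_i$ and $\xi_i^\circ=\xi_i-\E(\xi_i\mid\mathcal G_i)$. The boundedness and Lipschitz properties above, with Assumption \ref{a:sm}, give
\[
\E(\xi_i^2\mid\mathcal G_i)\le C(e_i^2+b_i^2+\kappa_i^2+|\theta_n-Q|).
\]
If $i,k\in\mathcal I_l$ and $d(i,k)>2R+1$, then $\xi_k^\circ$ is $\mathcal G_i$-measurable. Thus $\xi_i^\circ$ and $\xi_k^\circ$ are orthogonal given the fits of fold $l$. Given those fits, the second moment of $\sum_{i\in\mathcal I_l}\xi_i^\circ$ is at most
\[
C\sum_{i\in\mathcal I_l}(e_i^2+b_i^2+\kappa_i^2+|\theta_n-Q|)=o_\Prob(n).
\]
There are finitely many folds, so $\sum_i\xi_i^\circ=o_\Prob(\sqrt n)$. The identity $\widehat\zeta_i(\theta_n)=\zeta_i+\xi_i^\circ+\E\{\widehat\zeta_i(\theta_n)\mid\mathcal G_i\}$ completes the proof.
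\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

By \eqref{eq:dual} and conditioning on $\bA_{-B_i}$, the covariance of $S$ with any score is also \eqref{eq:path}. Taking the score to be $S_*$ gives
\begin{equation}\label{eq:pyth}
\sigma^2-\sigma_*^2=\Var(S-S_*)/(nf^2)\ge0 .
\end{equation}

\emph{Part a.} For fixed $u$, Lemma \ref{lem:exp} gives
\[
\sqrt n\{\widehat F(Q+u/\sqrt n)-q\}=fu+S/\sqrt n+o_\Prob(1).
\]
Since $\widehat F$ is monotone, the remainder is uniform over bounded $u$. By \eqref{eq:var}, $S/\sqrt n=O_\Prob(1)$. Evaluating at $u=-S/(f\sqrt n)\pm\epsilon$, for any $\epsilon>0$, proves the expansion of $\widehat Q$.

Let $S_i=\sum_{k:\,d(i,k)\le2R+1}\zeta_k$, $\Xi=\sum_i\zeta_iS_i$ and $\nu^2=\Var(S)$. Because $S-S_i$ is $\mathcal G_i$-measurable, $\E\Xi=\nu^2$. Also $\Var(\Xi)=O(n)$ by \eqref{eq:var}. If $\liminf\sigma_*>0$, then $\nu^2\ge n/C$ for large $n$ by \eqref{eq:pyth}. Put $W=S/\nu$. For a bounded $\varphi$ with bounded first and second derivatives,
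\begin{align*}
\E\{W\varphi(W)\}&=\nu^{-1}\sum_i\E\big[\zeta_i\{\varphi(W)-\varphi(W-S_i/\nu)\}\big]\\
&=\nu^{-2}\E\{\Xi\varphi'(W)\}+O(n\nu^{-3})=\E\varphi'(W)+O(n^{-1/2}).
\end{align*}
The Wasserstein distance from $W$ to $N(0,1)$ is at most the supremum of $|\E\{\varphi'(W)-W\varphi(W)\}|$ over functions with $|\varphi|,|\varphi'|,|\varphi''|\le2$ \citep[Theorem 3.1]{Ross}. Hence $W\overset d\to N(0,1)$.

\emph{Part b.} Apply Lemma \ref{lem:exp} at $Q\pm\epsilon_n$, with $\epsilon_n\to0$ slowly enough. It shows that $|\widehat Q-Q|\le\epsilon_n$ with probability tending to one. The expected number of outcomes in this interval is $O(n\epsilon_n)$. With \eqref{eq:err}, this gives $n^{-1}\sum_i|\widehat\zeta_i(\widehat Q)-\zeta_i|=o_\Prob(1)$. All scores are bounded, so the double sum in $\widehat\sigma^2$ is $\Xi+o_\Prob(n)=\nu^2+o_\Prob(n)$.

It remains to treat $\widehat f$. Let $W_{ij}=w_{ij}(\bA_{N_i})/\{M_ip_i(\bA_{N_i})\}$, and consider
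\[
\frac1n\sum_{i\in\mathcal I_l}\sum_j\widehat W_{ij}\{\I(Y_{ij}\le\theta)-m_{ij}(\theta,\bA_{N_i})\}.
\]
Given $\bA$ and the noises outside $\mathcal I_l$, its cluster terms are independent and centered. Its second moment is therefore $O(1/n)$. Its maximum absolute value over a grid of mesh $n^{-1/3}$ in the interval of Assumption \ref{a:sm} is $O_\Prob(n^{-1/3})$. Monotonicity and the bound on $m'_{ij}$ extend this to the whole interval. Since $n^{-1/3}=o(h)$ and $m''_{ij}$ is bounded, \eqref{eq:err} yields
\[
\widehat f=n^{-1}\sum_{i,j}W_{ij}\,m'_{ij}(Q,\bA_{N_i})+o_\Prob(1).
\]
The average has mean $f$, and its variance is $O(1/n)$ by \eqref{eq:var}.

\emph{Part c.} If there are no edges, then $p_i=\pi_{N_i}$, and $T_i^\circ$ spans all centered functions of $\bA_i$. Hence \eqref{eq:dual} forces $Z_i^{(K)}=\Sigma_i^{-1}T_i^\circ$, and $S=S_*$.

In general we bound \eqref{eq:pyth} in three steps. In these steps constants and kernels do not depend on $R$, and all limits are uniform in $n$, $G$, $\lambda$ and $i$. If $\varphi$ is bounded and depends only on treatments within a fixed distance of $i$, Lemma \ref{lem:dec}a gives
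\begin{equation}\label{eq:mix}
\sup|\E_i\varphi-\E\varphi|\le\sum_{k\notin B_i}D_{ik}\to0\qquad(R\to\infty).
\end{equation}

\emph{Step 1: outcome terms.} The probabilities $p_i(\bx)$ and $\pi_{N_i}(\bx)$ are averages of $\pi_\lambda(\bx\mid\bA_{-N_i})\ge1/C$. By \eqref{eq:mix}, the difference of their reciprocals tends to zero uniformly. The outcome terms are independent and centered given $\bA$. Their contribution to $\Var(S-S_*)/n$ therefore tends to zero as $R\to\infty$.

\emph{Step 2: the iteration on the whole network.} From \eqref{eq:iter},
\[
Z^{(K)}-\Sigma^{-1}T^\circ=\prod_{s=1}^K(I-\Sigma/s)\,(Z^{(0)}-\Sigma^{-1}T^\circ).
\]
By \eqref{eq:spec} and $\|g\|^2\le Cn$,
\[
n^{-1}\Var\{g^\top(Z^{(K)}-\Sigma^{-1}T^\circ)\}\le C\max_{1/C\le x\le C}\prod_{s=1}^K(1-x/s)^2\to0\qquad(K\to\infty).
\]

\emph{Step 3: localization.} Extend $Z_i^{(s)}$, $T_i^\circ$ and $\Sigma_i$ by zero outside $\mathcal C_i$. The three parts of Lemma \ref{lem:dec} give
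\begin{equation}\label{eq:three}
(\omega T^\circ_{i,c})_k\le D_{ck},\qquad|\Sigma_{i,cc'}|\le D_{cc'},\qquad\sum_{c'}(\omega\Sigma_{i,cc'})_k\le D_{ck}.
\end{equation}
The same bounds hold for $T^\circ$ and $\Sigma$. We claim that for each fixed $s$:
\begin{itemize}
\item[(i)] $|Z^{(s)}_{i,c}|\le C$ and $(\omega Z^{(s)}_{i,c})_k\le D_{ck}$, and likewise for $Z_c^{(s)}$, with $C$ and $D$ depending on $s$;
\item[(ii)] for each fixed $r$, $\sup|Z^{(s)}_{i,c}-Z^{(s)}_c|\to0$ as $R\to\infty$, uniformly over $d(i,o(c))\le r$.
\end{itemize}
For $s=0$, (i) holds because \eqref{eq:Z0} is bounded and depends only on treatments within distance 2 of $o(c)$. In (ii) the two scores are equal once $R>r$.

Suppose that the claims hold for $s-1$. Then (i) follows for $s$ from \eqref{eq:iter}, \eqref{eq:three}, the inequality $\omega(\varphi\psi)\le\|\varphi\|_\infty\omega\psi+\|\psi\|_\infty\omega\varphi$, and the closure of kernels under products. For (ii), split the sum over $c'$ in \eqref{eq:iter} at distance $r'$ from $o(c)$. The far part is $O(e^{-\gamma r'})$ in both the local and the global iteration. The near part has boundedly many terms. Each of them converges by the induction hypothesis and by \eqref{eq:mix} applied to $T_c$, $T_{c'}$ and $T_cT_{c'}$. Also $T^\circ_{i,c}-T^\circ_c\to0$ by \eqref{eq:mix}. Letting $R\to\infty$ and then $r'\to\infty$ proves (ii).

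Now fix $K$ and put $\varphi_i=\sum_{o(c)=i}g_c(Z^{(K)}_{i,c}-Z^{(K)}_c)$. By (i) and (ii), $(\omega\varphi_i)_k\le\min(D_{ik},\eta_R)$ for some $\eta_R\to0$. For every $r$, the oscillations of $\sum_i\varphi_i$ are therefore at most $(\Delta+1)^r\eta_R+Ce^{-\gamma r}$. They tend to zero uniformly as $R\to\infty$. Lemma \ref{lem:dec}b gives $n^{-1}\Var(\sum_i\varphi_i)\to0$.

The variables in the three steps add up to $S-S_*$. Choosing $K$ by Step 2, and then $R$ by Steps 1 and 3, makes \eqref{eq:pyth} at most $\epsilon$. Finally, choose such a pair for each $\epsilon=1,1/2,1/3,\dots$. Parts a and b hold for every pair. Moving through these pairs slowly enough as $n$ grows gives the sequences $R_n,K_n$. \qed

\subsection{Proof of Corollary \ref{cor}}

Without edges, $\lambda_c$ is a log ratio of two cluster propensity scores. Under uniform overlap it is a Lipschitz function of them. Conditionally on the training sample, Markov's inequality turns the population error bounds of \citet{CL} into Assumption \ref{a:rate}, with $Q^\dagger$ in place of $Q$.

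The proof of Lemma \ref{lem:exp} does not use $F(Q)=q$, and its constants do not depend on the covariates. It therefore applies with $Q^\dagger$ as the reference point. Let $\mu_i$ be the $i$-th summand of $\Psi(\lambda,m(Q^\dagger))$. A Taylor expansion of $F$ and the law of large numbers for $F'(Q^\dagger)$ give
\[
\sqrt n\{\widehat F(Q^\dagger+u/\sqrt n)-q\}=f^\dagger u+n^{-1/2}\sum_i(\zeta_i+\mu_i-q)+o_\Prob(1).
\]
The summands are independent, identically distributed and centered. By \eqref{eq:dual}, the treatment term of $\zeta_i$ is the unique centered function of $\bA_i$ that represents the derivative of $\mu_i$ in the cluster propensity score. This is the term involving $\Omega$ in Proposition 2 of \citet{CL}. Hence $(\zeta_i+\mu_i-q)/f^\dagger$ is their EIF up to sign. Inversion as in part a and the central limit theorem prove normality. The argument for part b, together with $n^{-1}\sum_i|\widehat\mu_i-\mu_i|=o_\Prob(1)$ and the law of large numbers, proves consistency of the variance estimator. \qed

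\section{Proof of Theorem \ref{thm:sharp}}

Choose $\Delta$-regular graphs $G_n$ whose edge expansion is bounded below and in which, for each fixed $r$, all but $o(n)$ balls of radius $r$ are trees. Random regular graphs have both properties with probability tending to one; see \citet{Boll} for the expansion. Put $J=\frac14\log\Gamma$, so that $\tanh J=\tau$ and $(\Delta-1)\tau\ge1$. The Ising law with external field $b$ is
\[
\rho_b(\bm s)\propto\exp\Big(J\sum_{\{i,k\}\in G_n}s_is_k+b\sum_is_i\Big),\qquad\bm s\in\{-1,1\}^n .
\]
Let $\bar s=n^{-1}\sum_is_i$ and $\mathfrak m(b)=\E_{\rho_b}\bar s$. The function $\mathfrak m$ is odd and increasing. We use three published facts.
\begin{enumerate}
\item[(F1)] For $b\ge0$ and nonnegative couplings, each $\E s_i$ is nonnegative and is nondecreasing in each coupling \citep{Griffiths}.
\item[(F2)] The function $\mathfrak m$ is concave on $[0,\infty)$ \citep{GHS}.
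\item[(F3)] Suppose that $(\Delta-1)\tanh J>1$. On regular edge-expanders that converge locally to the $\Delta$-regular tree, $\rho_0(\cdot\mid\bar s>0)$ converges locally to the plus Gibbs measure of that tree \citep[Theorem 2.4]{MMS}. In particular, $\E_{\rho_0}(\bar s\mid\bar s>0)$ has a positive limit.
\end{enumerate}

\emph{The two laws.} Take $M_i=1$, no covariates, and $s_i=2A_i-1$. Put $b_0=-\frac12\log\delta\ne0$. For a number $\eta_n>0$ chosen below, let the treatments under $\Prob_n^\pm$ follow $\rho_{b_0\pm\eta_n}$. The edge parameters are $\log\Gamma$ and the vertex parameters are $2(b_0\pm\eta_n)-2J\Delta$, so Assumption \ref{a:mrf} holds. The CPS adds $\frac12\log\delta$ to the external field, and so it equals $\rho_{\pm\eta_n}$.

Let $\bar s_i$ be the average spin of the $\Delta$ neighbors of $i$. Generate the potential outcomes from independent noises, with distribution function
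\[
\theta-\tfrac12\theta(1-\theta)\bar s_i,\qquad0\le\theta\le1 .
\]
Its density lies in $[1/2,3/2]$, and Assumptions \ref{a:int}--\ref{a:sm} hold for large $C_0$. Outcomes do not depend on an individual's own treatment, and the graph is regular. Hence, for every $t$,
\[
F^\pm(\theta)=\theta\mp\tfrac12\theta(1-\theta)\mathfrak m(\eta_n).
\]
Evaluating at $\theta=q$ and using the density bounds gives
\begin{equation}\label{eq:sep}
\tfrac13q(1-q)\mathfrak m(\eta_n)\le\pm(Q_n^\pm-q)\le q(1-q)\mathfrak m(\eta_n).
\end{equation}

\emph{Indistinguishability.} By (F2) and symmetry,
\[
\Var_{\rho_b}(n\bar s)=n\,\mathfrak m'(b)\le n\,\mathfrak m(|b|)/|b|\le n/|b|\qquad(b\ne0).
\]
The two laws share their conditional outcome distributions, and $\rho_b$ is an exponential family with statistic $n\bar s$. For $\eta_n\le|b_0|/2$, the Kullback--Leibler divergence between the observed-data laws is therefore at most
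\[
\tfrac12(2\eta_n)^2\,\frac{2n}{|b_0|}=\frac{4n\eta_n^2}{|b_0|}.
\]
By Pinsker's inequality, their total variation distance tends to zero whenever $\eta_n=o(n^{-1/2})$. The bound on $\mathfrak m'$ also shows that their quantiles under the factual policy differ by $O(\eta_n)$.

\emph{Part a.} On the regular tree of depth $r$ with zero external field, spins at distance $\ell$ have correlation $\tau^\ell$. The mean spin at the root therefore has derivative
\[
1+\sum_{\ell=1}^r\Delta(\Delta-1)^{\ell-1}\tau^\ell\ge r
\]
at $b=0$. By (F1), the mean spin of any vertex whose $r$-ball is this tree is at least that of the root, for all $b\ge0$. The remaining vertices have nonnegative mean spin. Thus $v_n:=\sqrt n\,\mathfrak m(n^{-1/2})$ satisfies $\liminf v_n\ge r$ for every $r$, and $v_n\to\infty$.

Choose $\eta_n$ with $\mathfrak m(\eta_n)=v_n^{-1/2}\mathfrak m(n^{-1/2})$. By concavity, $\eta_n\le(nv_n)^{-1/2}=o(n^{-1/2})$. Moreover, $\sqrt n\,\mathfrak m(\eta_n)=\sqrt{v_n}\to\infty$ and $\mathfrak m(\eta_n)\to0$. By \eqref{eq:sep}, $\sqrt n|Q_n^+-Q_n^-|\to\infty$.

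Take $\widehat\lambda$ to be the parameter of $\rho_{b_0}$, $\widehat\theta=q$ and $\widehat m=m(q)$. Under both laws these estimates have $r_\pi=r_H=\eta_n$, $r_m=0$ and $r_\theta=\mathfrak m(\eta_n)$. They satisfy all the rate conditions.

\emph{Part b.} Take $\eta_n=1/n$. By symmetry of $\rho_0$,
\[
\mathfrak m(1/n)=\frac{\E_{\rho_0}(\bar s\sinh\bar s)}{\E_{\rho_0}\cosh\bar s}\ge\frac{\E_{\rho_0}\bar s^2}{\cosh1}.
\]
Flipping one fixed spin maps $\{\bar s=0\}$ injectively into $\{\bar s\ne0\}$, and it changes probabilities by a factor of at most $e^{2J\Delta}$. With symmetry, this bounds $\rho_0(\bar s>0)$ away from zero. By (F3), $\liminf\E_{\rho_0}\bar s^2>0$. Now \eqref{eq:sep} gives $\liminf|Q_n^+-Q_n^-|>0$.

In either part, consider the event that an estimator is closer to $Q_n^+$ than to $Q_n^-$. Its probabilities under the two laws differ by $o(1)$. Under at least one law, the error is therefore at least $|Q_n^+-Q_n^-|/2$ with probability at least $1/2-o(1)$. This proves both impossibility statements. \qed

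\end{document}
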